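# Scheduling with Machine Conflicts, Two Edges Away from Bipartite

Claude

*Autonomous unpublished manuscript*

## Abstract

A unit job runs for three time units, of which the first and the last are blocking. Blocking times may not overlap on machines that are adjacent in a conflict graph. Buchem, Kleist and Schmidt genannt Waldschmidt showed that on bipartite graphs, the makespan of $n$ unit jobs can be minimized in time polynomial in the size of the graph and $\log n$. Their schedules repeat a block of length 12.

We ask how long the repeated block has to be on other graphs. We show that the worst case on $m$ machines is $2^{\Theta(m)}$, and that the makespan problem is PSPACE-complete when $n$ is given in binary. Both results hold for graphs of bounded bandwidth that become bipartite after deleting two edges. On these graphs, the problem is NP-complete when $n$ is given in unary. On the positive side, unit jobs admit an efficient approximation scheme on graphs of bounded treewidth.

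## 1 Introduction

A plant that produces one item in large numbers usually runs a short routine over and over. If the machines are independent, this is optimal. If some of them share equipment for loading and unloading, they have to take turns, and it is less clear that a short routine suffices.

Buchem, Kleist and Schmidt genannt Waldschmidt [1] model such sharing by a conflict graph on the machines. For unit jobs on bipartite graphs, they build optimal schedules from two pieces. In an *A-pattern*, which has length 3, an independent set of machines starts simultaneously. In a *B-pattern*, which has length 4, two independent sets start one time unit apart. The resulting schedules consist of copies of a block of length 12 and a rest of length at most 20.

The jobs contain no numerical data, so one might expect a short block to exist on other graphs too, at least on those close to bipartite. We show that two additional edges are enough to make optimal schedules simulate an arbitrary polynomial-space computation.

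**The problem.** An instance of SMC-Unit consists of a graph $G=(V,E)$ on $m$ machines and a number $n$ of jobs. A job starting at time $t\ge 0$ occupies its machine during $(t,t+3)$. Its *blocking times* are $(t,t+1)$ and $(t+2,t+3)$. A schedule gives each job a machine and a starting time so that

- jobs on the same machine do not overlap, and
- jobs on adjacent machines have disjoint blocking times.

The goal is to minimize the makespan, that is, the last completion time. The decision version asks whether a given makespan can be achieved. Unless stated otherwise, numbers are encoded in binary. The algorithm of [1] is polynomial for this encoding.

We call a graph *nearly bipartite* if deleting at most two edges makes it bipartite. It has *bandwidth* at most $\beta$ if its vertices can be ordered so that adjacent vertices are at most $\beta$ positions apart. Its treewidth is then at most $\beta$, and its degrees are at most $2\beta$.

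### 1.1 Our Contribution and Organization

In Section 2, we relate the makespan to the throughput of periodic schedules and observe that a period of at most $3^m$ achieves maximum throughput. We then study pairs of adjacent machines that waste no time. Along a path of such pairs, a schedule can only be copied or translated by two time units (Lemma 2.4).

In Section 3, we use this rigidity to build a *clock*. This is a nearly bipartite graph whose optimal schedules have a prescribed period $P$ and display one pattern in all $P$ phases (Lemma 3.2).

In Section 4, we attach bipartite gadgets to the clock and obtain our main results. On nearly bipartite graphs of bounded bandwidth,

- SMC-Unit is PSPACE-complete (Theorem 4.1),
- maximum throughput may require period $2^{\Omega(m)}$ (Theorem 4.2), and
- SMC-Unit with $n$ in unary is NP-complete (Theorem 4.3).

Unless NP = PSPACE, optimal schedules on these graphs therefore have no polynomial-size description whose feasibility, number of jobs and makespan can be checked in polynomial time. The bandwidth bound is a very large constant, which we do not try to optimize.

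In Section 5, we give an efficient polynomial time approximation scheme for unit jobs on graphs of bounded treewidth (Theorem 5.1).

### 1.2 Related Work

*Scheduling with machine conflicts* was introduced in [1]. Besides the bipartite case, that paper solves SMC-Unit on complete graphs and rules out an $O(m^{1-\varepsilon})$-approximation on general graphs unless P = NP. This hardness is inherited from finding large induced subgraphs of small chromatic number, which is easy on graphs of bounded treewidth. We know of no earlier hardness result for SMC-Unit on nearly bipartite graphs or on graphs of bounded treewidth, and of none beyond NP.

*Scheduling with a common server* for loading and unloading corresponds to a complete conflict graph. Hasani and Werner [3] prove strong NP-completeness for unit loading and unloading times. Their reduction encodes numbers in the processing times.

*Periodic problems* are a known source of PSPACE-hardness. Orlin [6] proved that periodic satisfiability is PSPACE-complete. Ho and Ouaknine [4] reduce it to cyclic routing with deadlines, and Fotakis et al. [2] to pinwheel scheduling. We start from the same problem, and our clock has a role similar to the calendar enforced in [2]. In both works, deadlines or travel times in the input supply the time scale, whereas here it has to come from an unweighted graph. To bound the bandwidth, we arrange local rules along the tape of a Turing machine, as Wrochna [8] does for reconfiguration problems.

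Describing periodic schedules by cycles in a state graph is standard; see Yang, Ma and Liu [9] for wireless networks with delays. Approximating a periodic problem by cutting time into short pieces is also standard; see Marathe et al. [5].

## 2 Periodic Schedules and Tight Pairs

In this section, we collect the facts about periodic schedules that we need later. Rounding all starting times down preserves feasibility [1, Lemma 4.1], so all times are integers from now on.

**Tracks.** A *track* is a set of integers with pairwise distances at least 3. Two sets of integers are *compatible* if no element of one has distance 0 or 2 from an element of the other. A schedule is then an assignment of a track of starting times to each machine such that adjacent machines have compatible tracks. When the schedule is fixed, we use the name of a machine for its track.

Tracks may be infinite in both directions. Translating all times, or reflecting them by $t\mapsto -t$, preserves feasibility.

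**Throughput.** A schedule has *period* $T$ if $S+T=S$ for each of its tracks $S$. We then write $|S|$ for the number of elements of $S$ in $[0,T)$. The *throughput* of the schedule is $\sum_{v\in V}|v|/T$. A periodic schedule is *optimal* if it has the maximum throughput, which we denote by $\rho(G)$.

We write $n_G(L)$ for the maximum number of jobs with starting times in $\{0,\dots,L-1\}$. This is the number of jobs that fit into makespan $L+2$.

**The state graph.** The nodes of the *state graph* of $G$ are the pairs $(I,J)$ of disjoint independent sets. There is an arc of value $|K|$ from $(I,J)$ to $(J,K)$ if $I$ and $K$ are disjoint and no edge joins them. By recording which machines start at each time, schedules correspond to walks, and schedules with period $T$ correspond to closed walks of length $T$.

**Lemma 2.1.** *Every graph $G$ has an optimal periodic schedule with period at most $3^m$. Moreover, for all $L$,*
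$$\rho(G)L\le n_G(L)\le\rho(G)L+m3^m .$$

*Proof.* The state graph has at most $3^m$ nodes. Every closed walk splits into cycles, so some cycle attains the maximum mean value. For the lower bound, restrict an optimal periodic schedule to $L$ consecutive times and average over all translates. For the upper bound, split a walk of length $L$ into cycles and a path. ∎

The same argument applies if the jobs of each machine are counted with a weight. Note also that an optimal closed walk splits into optimal cycles only.

**Gaps.** If $y$ and $y+g$ are consecutive elements of a track $Y$, we call $(y,y+g)$ a *$g$-gap* of $Y$. A 3-gap contains no time compatible with $Y$. In a 4-gap, the compatible times are $y+1$ and $y+3$. In a 5-gap, they are $y+1$ and $y+4$.

**Lemma 2.2.** *Compatible tracks $X,Y$ with period $T$ satisfy $|X|+3|Y|\le T$. Equality holds if and only if $Y\neq\emptyset$ and every gap of $Y$ has a length $g\in\{3,4,5\}$ and contains exactly $g-3$ elements of $X$.*

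*Proof.* If $Y=\emptyset$, then $|X|\le T/3<T$. Otherwise, a $g$-gap contains at most $g-3$ elements of $X$ if $g\le5$, and at most $\lfloor (g+1)/3\rfloor<g-3$ if $g\ge6$. Summing over the gaps of one period gives the claim. ∎

In the case of equality, we call $(X,Y)$ a *tight pair*. For each $x\in X$ there is then exactly one *sign* $\sigma(x)\in\{-1,1\}$ with $x+\sigma(x)\in Y$. In the language of [1], a tight pair is an uninterrupted sequence of A- and B-patterns, and the sign records which machine starts a B-pattern.

**Lemma 2.3.** *Let $(X,Y)$ be a tight pair.*

1. *If $t$ is compatible with $Y$, then the gap containing $t$ contains an element of $X\cap\{t-2,t,t+2\}$.*
2. *No two consecutive integers are both compatible with $Y$.*
3. *Consecutive elements $x<x'$ of $X$ satisfy $\frac12(\sigma(x')-\sigma(x))\equiv1-(x'-x)\pmod 3$.*

*Proof.* The first two statements follow from Lemma 2.2 and the list of compatible times. For the third, let $e=\frac12(\sigma(x')-\sigma(x))$. The elements $x+\sigma(x)$ and $x'+\sigma(x')$ of $Y$ have distance $x'-x+2e$, and exactly $1+e$ elements of $X$ lie between them. By Lemma 2.2, these two numbers are congruent modulo 3. ∎

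**Lemma 2.4.** *Let $(X,Y)$ and $(X,Y')$ be tight pairs with $X\ne\emptyset$. Then $Y'=Y+\delta$ for some $\delta\in\{-2,0,2\}$. If $Y$ has a 5-gap, then $Y'=Y$.*

*Proof.* The track $X$ and the signs determine $Y$. Indeed, two elements $x,x+3$ of $X$ lie in the gap $(x-1,x+4)$. Every other $x\in X$ lies in the gap $(x-1,x+3)$ if $\sigma(x)=-1$, and in $(x-3,x+1)$ if $\sigma(x)=1$. All remaining gaps have length 3.

By Lemma 2.3(3), $X$ determines the differences of consecutive signs. Hence the sign functions of the two pairs are either equal, or constant and opposite. In the first case, $Y'=Y$. In the second case there is no 5-gap, since its two elements would have different signs, and the description above gives $Y'=Y\pm2$. ∎

## 3 A Nearly Bipartite Clock

In this section, we force a prescribed period. A small example shows why the translations in Lemma 2.4 become useful once there is an odd cycle.

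**Observation 3.1.** *There is a graph on nine machines with throughput at least $15/7$ on which repeating A-patterns on one set of machines and B-patterns on another, non-adjacent set gives throughput at most 2.*

*Proof.* Give the vertices of a 5-cycle, in order, the starting times $\{0\}$, $\{3,6\}$, $\{2\}$, $\{1,5\}$, $\{4\}$ modulo 7. Replace the second and the fourth vertex by three copies each. This schedule is feasible and has 15 jobs per period.

B-patterns alone use at most eight machines and give at most $8/4$. A machine that runs A-patterns excludes the two neighboring classes. Its own class contributes at most 1. The other two classes form a star with at most three leaves, which also contributes at most 1. ∎

**The clock.** Let $P\ge19$ with $P\equiv7\pmod{12}$. Write $P=4\kappa+3$ and $k=2\kappa-1$, so that $P=2k+5$. The *base graph* has $2P+6$ vertices:

- a cycle $h_0,c_0,h_1,c_1,\dots,h_{P-1},c_{P-1}$, with indices modulo $P$;
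- for $i\in\{0,3\}$, two vertices $z_i,z_i'$ on a path $h_i,z_i,z_i',h_{i+k}$;
- a vertex $r$ adjacent to $h_0$ and $h_k$, and a vertex $s$ adjacent to $r$.

Let $W=2\cdot3^{2P+6}$ and
$$H=\{1,-3,\dots,1-4\kappa\}+P\mathbb Z,\quad C=\{0,-4,\dots,4-4\kappa\}+P\mathbb Z,\quad K=\{3,6,\dots,P-1\}+P\mathbb Z .$$
Table 1 gives every vertex a weight and a *standard* track.

| vertex | $h_i$ | $c_i$ | $z_i$ | $z_i'$ | $r$ | $s$ |
|---|---|---|---|---|---|---|
| weight | $6W$ | $2W$ | $1$ | $1$ | $W+1$ | $3W+2$ |
| track | $H+2i$ | $C+2i$ | $C+2i-2$ | $C+2i+2k$ | $P\mathbb Z$ | $K$ |

*Table 1: Weights and standard tracks of the base graph.*

The *clock* is obtained by replacing each vertex by as many pairwise non-adjacent copies as its weight, and joining all copies of adjacent vertices. One copy of each vertex keeps the original name. Apart from $z_0z_0'$ and $z_3z_3'$, every edge has exactly one end among the copies of $s$ and the $h_i$. Hence the clock is nearly bipartite.

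One period of $H$ consists of $\kappa$ gaps of length 4 and one gap of length 3. The times compatible with $H$ are $\{0,-2,\dots,-2k\}+P\mathbb Z$. Since $P$ is odd and $2k<P$,
$$\text{the times compatible with both } H+2i \text{ and } H+2(i+k) \text{ are exactly } 2i+P\mathbb Z. \tag{1}$$
One period of $K$ consists of the gap $(-1,3)$ and gaps of length 3. The times compatible with $K$ are $\{0,2\}+P\mathbb Z$.

**Lemma 3.2.** *The standard tracks form an optimal periodic schedule of the clock, and its throughput is a multiple of $1/(3P)$. In every optimal periodic schedule, after a translation and possibly a reflection, $r=P\mathbb Z$ and $h_i=H+2i$ for all $i$.*

*Proof.* The throughput of a schedule of the clock is the average, over all choices of one copy per vertex, of the weighted throughput of the chosen tracks. It therefore suffices to prove the statements for the weighted base graph.

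Call the $2P+1$ pairs $(c_i,h_i)$, $(c_i,h_{i+1})$ and $(r,s)$ *heavy*. For a schedule with period $T$, the weighted number of jobs per period is
$$W\sum_{(X,Y)\text{ heavy}}\bigl(|X|+3|Y|\bigr)+\tfrac23\bigl(|r|+3|s|\bigr)+F,\qquad F:=\tfrac13|r|+\sum_{i\in\{0,3\}}\bigl(|z_i|+|z_i'|\bigr).$$
If all heavy pairs are tight, this equals $\lambda T+F$, where $\lambda=(2P+1)W+\frac23$.

We first check the standard tracks. The pairs $(C,H)$, $(C,H+2)$ and $(P\mathbb Z,K)$ are tight. Together with (1), this covers all edges except $z_iz_i'$. The differences between elements of $z_i'$ and $z_i$ are congruent to $4,8,\dots,2P-10$ modulo $P$, and none of these is congruent to $0$ or $\pm2$. So the standard tracks are feasible. With $T=P$ they give $F=4\kappa+\frac13$, and hence throughput $\lambda+1-\frac8{3P}$.

Now consider a cycle of the state graph of the base graph in which some heavy pair is not tight. Its length $T$ is at most $W/2$, and $F<2T$. Its weighted number of jobs is thus less than $\lambda T-W+2T\le\lambda T$, so it is not optimal. Optimal closed walks split into optimal cycles, and $T-|X|-3|Y|$ is additive over these cycles. Consequently, all heavy pairs are tight in every optimal periodic schedule.

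It remains to show that tightness of all heavy pairs implies
$$F\le\Bigl(1-\frac{8}{3P}\Bigr)T, \tag{2}$$
and to determine when equality holds. By tightness, all $|c_i|$ have the same value $B$. If $B=0$, then all gaps of the $h_i$ have length 3, and $F=0$. Otherwise, Lemma 2.4 gives $h_{i+1}=h_i+\delta_i$ with $\delta_i\in\{-2,0,2\}$.

If $h_0$ has a 5-gap, then all $h_i$ coincide. Each $g$-gap contains at most $g-3$ jobs of $r$, and at most $g-3$ jobs of $z_i$ and $z_i'$ together. Thus $F\le\frac73B\le\frac79T$, and (2) is strict.

In the remaining case, every $h_i$ has $B$ gaps of length 4 and some number $A$ of gaps of length 3 per period, where $T=4B+3A$. A *run* is a maximal sequence of consecutive 4-gaps. For $i\in\{0,3\}$, let $D_i=\delta_i+\dots+\delta_{i+k-1}$. Then $h_{i+k}=h_i+D_i$, the number $D_i$ is even, and $|D_i|\le2k=4\kappa-2$.

Call a 4-gap of $h_i$ *unused* if it contains no job of $z_i$, and a 4-gap of $h_{i+k}$ *unused* if it contains no job of $z_i'$. The total number of these gaps per period is $U_i=2B-|z_i|-|z_i'|$.

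**Claim 3.3.** *For $i\in\{0,3\}$ we have $U_i\ge B-\kappa A$. If $U_i=0$, then every run has at most $\kappa$ gaps, and a run with exactly $\kappa$ gaps implies $|D_i|=2k$.*

Any two jobs of $z_i$ or $z_i'$ with starting times of the same parity are at least 4 apart. If $A=0$, all these jobs have the same parity, so there are at most $T/4=B$ per period and $U_i\ge B>0$.

Let $A>0$. Consider a run of $\nu$ gaps of $h_i$ and its translate by $D_i$. The jobs of $z_i$ in the run and the jobs of $z_i'$ in the translate have the same parity and lie in an interval of length $4\nu-2+|D_i|$. Their number is therefore at most
$$\nu+\Bigl\lfloor\frac{|D_i|+2}{4}\Bigr\rfloor\le\nu+\kappa ,$$
where the last inequality is strict unless $|D_i|=2k$. So at least $\nu-\kappa$ of these $2\nu$ gaps are unused, and more than that if $|D_i|<2k$. There are at most $A$ runs per period, and Claim 3.3 follows.

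**Claim 3.4.** *We have $|r|\le A+2U_0$.*

Every job $x$ of $r$ lies in a 4-gap of $h_0$ and in a 4-gap of $h_k$. A 4-gap contains at most one job of $r$. Hence there are at most $U_0$ jobs $x$ per period for which one of the two gaps is unused.

For every other job $x$, both $z_0$ and $z_0'$ have a job in $\{x-2,x,x+2\}$. By compatibility, one is at $x-2$ and the other at $x+2$. Suppose that $z_0$ uses $x-2$; the other case is its mirror image. Then $(x-3,x+1)$ is a gap of $h_0$, and the next gap of $h_0$ contains the job $x+2$ of $z_0'$. This job excludes $x+2$ and $x+4$ for $z_0$, so that next gap has length 3 or is unused. We charge $x$ to it.

A gap of $h_0$ contains at most one job of $z_0'$, and this job determines $x$, because the two share a 4-gap of $h_k$. So no gap is charged twice, and at most $A+U_0$ jobs are charged per period. This proves Claim 3.4.

Claim 3.4 gives $F\le T-\frac83A-\frac13U_0-U_3$. Claim 3.3 gives $T=4B+3A\le PA+4U_3$. Together,
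$$F\le\Bigl(1-\frac8{3P}\Bigr)T-\frac13U_0-\Bigl(1-\frac{32}{3P}\Bigr)U_3 ,$$
which proves (2).

Equality requires $U_0=U_3=0$, $B=\kappa A$ and $|r|=A=T/P$. By Claim 3.3, there are then exactly $A$ runs per period, each with $\kappa$ gaps, and $|D_0|=|D_3|=2k$. The sums $D_0$ and $D_3$ share the term $\delta_3$. After a possible reflection, we thus have $\delta_0=\dots=\delta_{k+2}=2$, and after a translation $h_0=H$.

Translation by $\delta_0+\dots+\delta_{P-1}$ maps $H$ to itself. This sum is even, so it is a multiple of $2P$. It is at least $2(k+3)-2(k+2)>0$. Hence it equals $2P$, and all $\delta_i$ equal 2. Finally, (1) and $|r|=T/P$ give $r=P\mathbb Z$. ∎

The last step uses both edges $z_iz_i'$. Together they fix more than half of the $P$ steps of the cycle, and this forces the others.

## 4 Nearly Bipartite Graphs of Bounded Bandwidth

In this section, we prove our main results. Let $\mathcal G_\beta$ be the class of nearly bipartite graphs of bandwidth at most $\beta$. The following theorems hold for every sufficiently large constant $\beta$.

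**Theorem 4.1.** *With $n$ in binary, the decision version of SMC-Unit is PSPACE-complete, both on general graphs and on $\mathcal G_\beta$.*

**Theorem 4.2.** *There are graphs in $\mathcal G_\beta$ with arbitrarily many machines $m$ on which every optimal periodic schedule has period $2^{\Omega(m)}$.*

**Theorem 4.3.** *With $n$ in unary, the decision version of SMC-Unit is NP-complete on $\mathcal G_\beta$.*

We proceed in three steps. We first derive signals with one job per period from the clock (Section 4.1). We then use the signals to build gadgets that make and restrict choices (Section 4.2). Finally, we encode a computation in these choices (Section 4.3).

**Claws and regular schedules.** A *claw* is a star with three leaves, one of which is designated as its *port*. By Lemma 2.2, a claw has throughput 1, and a periodic schedule is optimal for it exactly if the center forms a tight pair with each leaf. Thus every tight pair $(X,Y)$ yields an optimal schedule of a claw, with $X$ on the center and $Y$ on all leaves.

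The vertices of our graph $G$ are partitioned into *parts*: one clock and many claws. Each edge between different parts joins a center or $r$ to a port or some $h_i$. Therefore, $G$ is nearly bipartite. Clearly,
$$\rho(G)\le\rho^*:=\rho(\text{clock})+\text{number of claws}.$$

A schedule is *regular* on an interval $I$ if, for each part, its jobs starting in $I$ are those of some optimal periodic schedule of that part. A periodic schedule has throughput $\rho^*$ if and only if it is regular on $\mathbb Z$. We always normalize a regular schedule as in Lemma 3.2.

We write $I_q$ for the set of times in $I$ at distance at least $5qP$ from both ends. Finite intervals are needed only for Theorem 4.3. Elsewhere, $I=I_q=\mathbb Z$.

### 4.1 Signals

To keep the bandwidth bounded, we pass the signals through $N$ *layers*. For each $\ell\in\{1,\dots,N\}$ and each residue $\varphi$ modulo $P$, there is a claw with center $r^\ell_\varphi$ and port $s^\ell_\varphi$. We call $r^\ell_\varphi$ the *signal* $\varphi$ of layer $\ell$. We add the following edges.

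- In layer 1, join $r^1_{2i}$ to $h_i$ and $h_{i+k}$, join $s^1_\varphi$ to $r^1_{\varphi+2}$, and join $s^1_0$ to $r$.
- For $\ell>1$, join $r^\ell_\varphi$ to $s^{\ell-1}_\varphi$ and $s^{\ell-1}_{\varphi-2}$, and join $s^\ell_\varphi$ to $r^{\ell-1}_{\varphi+2}$.

**Lemma 4.4.** *The tracks $r^\ell_\varphi=\varphi+P\mathbb Z$ and $s^\ell_\varphi=K+\varphi$ form tight pairs and are feasible together with the standard clock. Every schedule that is regular on $I$ agrees with these tracks in layer $\ell$ on $I_\ell$.*

*Proof.* The times compatible with $K+\varphi$ are those congruent to $\varphi$ or $\varphi+2$. Together with (1), this gives the first statement.

We prove the second by induction on $\ell$. The center $r^\ell_\varphi$ can only start jobs in $\varphi+P\mathbb Z$. This follows from (1) if $\ell=1$, and from its two neighbors in the previous layer if $\ell>1$. Let $x\equiv\varphi\pmod P$. By Lemma 2.3(1), if a neighbor of $s^\ell_\varphi$ has a job at $x$ or $x+2$, then $r^\ell_\varphi$ has a job at $x$, in the same gap of $s^\ell_\varphi$.

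For $\ell>1$, the neighbor $r^{\ell-1}_{\varphi+2}$ thus forces all the claimed jobs. For $\ell=1$, the machine $r$ forces the jobs of $r^1_0$, and each job $x+2$ of $r^1_{\varphi+2}$ forces the job $x$ of $r^1_\varphi$. Since $P$ is odd, every integer is reached from a multiple of $P$ in fewer than $P$ such steps.

In both cases, $x$ and $x+2$ are compatible times in one gap of $s^\ell_\varphi$, which must be $(x-1,x+3)$. The other gaps contain no job of the center and have length 3. So the port has track $K+\varphi$.

Each conclusion about a time $t$ uses only jobs within distance $4P$ of $t$, belonging to layer $\ell$ and to the previous layer or the clock. Hence the conclusions hold on $I_\ell$. ∎

### 4.2 Links and selectors

We cannot join two centers by an edge, since they lie on the same side of the bipartition. The following gadget lets them interact.

**Links.** A *link* between two centers $u,v$ is a new claw whose port is adjacent to $u$ and $v$.

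**Lemma 4.5.** *Consider a link between $u$ and $v$.*

1. *In a schedule that is regular on $I$, no job of $u$ in $I_1$ has distance 1 from a job of $v$.*
2. *Suppose that $u$ and $v$ have nonempty periodic tracks, each with pairwise distances at least 30, and that no job of $u$ has distance 1 from a job of $v$. Then there is a tight pair $(X,Y)$ with $Y$ compatible with $u$ and $v$.*

*Proof.* The first statement is Lemma 2.3(2).

For the second, note that any three elements of $u\cup v$ span at least 30, because two of them belong to the same track. Group consecutive elements of $u\cup v$ whose distance is at most 12. Each group has one or two elements, and different groups are at least 13 apart.

For a group with smallest element $x$ and largest element $x'$, we lay consecutive gaps of $Y$ starting at $x-1$. If $x'-x$ is odd, and hence at least 3, we begin with a 5-gap. We then lay 4-gaps until $x'$ is passed. Both $x$ and $x'$ are compatible times in these gaps, and the last gap ends by $x'+3$.

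The stretch up to the first gap of the next group has length at least 9. Every integer from 6 on is a sum of threes and fours, so we can fill the stretch with 3-gaps and 4-gaps, ending with a 3-gap. We do this periodically.

Let $X$ contain $y+3$ for each 4-gap $(y,y+4)$, and $y+1$ and $y+4$ for each 5-gap $(y,y+5)$. Since every 5-gap follows a 3-gap, $X$ is a track. By Lemma 2.2, $(X,Y)$ is tight. ∎

**Selectors.** Let $O$ be a nonempty set of integers, called *options*, such that

- the options have pairwise distances at least 30,
- $\max O-\min O\le P-150$, and
- some residue class $\theta$ modulo 3 contains no option.

We choose three *anchors* among the integers congruent to $\theta$ modulo 3 and to 3 modulo 5. Let $f_2$ be the largest one that is at most $\min O-30$, let $f_1=f_2-30$, and let $f_3$ be the smallest one that is at least $\max O+30$. Then $f_3-f_1\le P-32$. Hence the set
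$$Z=\bigl(O\cup\{f_1,f_2,f_3\}\bigr)+P\mathbb Z$$
has pairwise distances at least 30.

A *selector* for $O$ in layer $\ell$ is a new claw whose port is adjacent to the signals $f_1,f_2,f_3$ of that layer. In addition, for every residue $\varphi$ with $\varphi-1\notin Z$ and $\varphi+1\notin Z$, there is a link between its center $u$ and the signal $\varphi$ of that layer.

*Round* $j$ of the selector is the interval $[f_1,f_3]+jP$. The selector *picks* the option $o$ in round $j$ if $u$ has a job at $o+jP$.

**Lemma 4.6.** *Consider a selector.*

1. *In a schedule that is regular on $I$, it picks at least one option in every round contained in $I_{N+1}$.*
2. *Let the signals have the tracks of Lemma 4.4, and let $(o_j)_{j\in\mathbb Z}$ be a periodic sequence of options. Then the selector and its links can be given feasible tight pairs with $u=\bigcup_j(\{f_1,f_2,o_j,f_3\}+jP)$.*

*Proof.* (1) Let $x\notin Z$. At least one of $x-2$ and $x+2$ is also outside $Z$, so $u$ is linked to the signal $x-1$ or $x+1$. By Lemmas 4.4 and 4.5, all jobs of $u$ within distance $P$ of the round therefore lie in $Z$.

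The three anchors of the round are compatible with the port. By Lemma 2.3(1), $u$ has a job at each of them. If no option is picked, these three jobs are consecutive, and both distances between them are divisible by 3. By Lemma 2.3(3), the sign then increases twice in a row, which is impossible.

(2) In round $j$, give the port the following 4-gaps, translated by $jP$:
$$(f_1-1,f_1+3),\qquad(f_2-3,f_2+1),\qquad(y,y+4),\qquad(f_3-1,f_3+3).$$
Here $y$ is the one of $o_j-1$ and $o_j-3$ that is congruent to $\theta+1$ modulo 3. It exists because $o_j\not\equiv\theta$. Each gap contains one job of $u$, at a compatible time.

Relative to $\theta$, the endpoints of the four gaps have the residues $(2,0)$, $(0,1)$, $(1,2)$ and $(2,0)$ modulo 3. The next round begins at residue $2+P\equiv0$. So all stretches between these gaps can be filled with 3-gaps. This gives a tight pair whose port is compatible with the three signals. Lemma 4.5(2) provides the tracks of the links. ∎

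### 4.3 Encoding a computation

**Periodic formulas.** Let $\Phi$ be a set of nonempty clauses in the variables $a_1,\dots,a_N,a_1',\dots,a_N'$. It has *width* $b$ if the indices in each clause differ by less than $b$.

A *step* of $\Phi$ is a pair $(\alpha,\alpha')$ of vectors in $\{0,1\}^N$ that satisfies $\Phi$. A *trajectory* is a sequence $(\alpha_j)$ in which every two consecutive vectors form a step. Asking for a periodic trajectory is Orlin's periodic satisfiability problem [6]. We need the following bounded-width form of the usual encoding of a Turing machine.

**Lemma 4.7.** *For every nondeterministic one-tape Turing machine $M$ there is a constant $b\ge3$ with the following property. Given a word $w$ and positive integers $d\le S$ with $|w|\le S$, one can construct in time polynomial in $S$ a formula $\Phi$ of width $b$ with $N=\Theta(S)$ such that:*

1. *If $M$ accepts $w$ within $S$ cells and fewer than $2^d$ moves, then $\Phi$ has a periodic trajectory.*
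2. *Otherwise, $\Phi$ has no trajectory with $2^{d+1}$ steps.*
3. *The period of every periodic trajectory is a multiple of $2^d$.*

*Proof.* We let accepting configurations repeat forever. Each cell has a constant number of variables, and variables are numbered cell by cell. They encode the tape symbol, the state if the head is present, a choice of transition, and a reset flag. The first $d$ cells also hold one bit and one carry of a binary counter. We impose the following conditions.

- The counter increases by 1 modulo $2^d$ in each step.
- Neighboring cells have the same choice and the same flag. The flag equals the carry out of the highest counter bit.
- If the flag is 0, the chosen transition is applicable, keeps the head within the $S$ cells, and yields the next configuration.
- If the flag is 1, no cell holds a non-accepting state, and the next configuration is the initial one for $w$.

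These are conjunctions of conditions on at most three consecutive cells, so they can be written as clauses of constant width.

An accepting computation, padded to $2^d-1$ moves and followed by a reset, gives a periodic trajectory. Conversely, any $2^{d+1}$ steps contain two resets, with an accepting computation between them. The counter implies the third statement. ∎

**Lemma 4.8.** *Fix $b\ge3$ and let $P=120b+175$. From a formula $\Phi$ of width $b$, one can construct in polynomial time a nearly bipartite graph $G$, consisting of a clock and claws, with $\Theta(N)$ machines and bandwidth bounded in terms of $b$, such that:*

1. *If $\Phi$ has a periodic trajectory, then $\rho(G)=\rho^*$.*
2. *A schedule with period $T$ and throughput $\rho^*$ yields a trajectory with period $T/P$.*
3. *There is a constant $c$, depending only on $b$, such that a schedule that is regular on an interval of length $c(N+J)$ yields a trajectory with $J$ steps.*

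*Proof.* Note that $P\equiv7\pmod{12}$ and that 5 divides $P$. We take the clock for $P$ and $N$ layers of signals.

Each of the $2N$ variables $x$ receives a value $x(j)$ in every round $j$. These values describe a trajectory if they satisfy the clauses of $\Phi$ in every round, together with the *transfer clauses*
$$a_i'(j)\ne v\ \ \vee\ \ a_i(j+1)\ne1-v\qquad(1\le i\le N,\ v\in\{0,1\}).$$
In both kinds of clauses, every literal has the form $x(j+e)\ne v$ with $e,v\in\{0,1\}$. Define
$$\tau(a_i,v)=60\,(i\bmod b)+30v,\qquad\tau(a_i',v)=\tau(a_i,v)+60b .$$
These numbers are multiples of 30 in $[0,120b-30]$. By the width condition, $\tau$ is injective on the pairs $(x,v)$ for which $x$ occurs in a given clause.

We add the following gadgets.

- For each variable $x$ with index $i$, a selector in layer $i$ with options $\tau(x,0)$ and $\tau(x,1)$.
- For each clause with smallest index $i$, a selector in layer $i$. It has the option $\tau(x,v)+1+eP$ for each literal $x(j+e)\ne v$.
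- For each clause and each variable in it, a link between the centers of their selectors.

The option sets are admissible. The options of a variable are divisible by 3, while those of a clause never are. For a variable or a clause of $\Phi$, the options are at least 30 apart and span at most $120b-30\le P-150$. The two options of a transfer clause have distance $P-60b\pm30$, which lies between 30 and $P-150$.

To bound the bandwidth, let block $i$ consist of layer $i$, its selectors with their links to signals, and the links of its clauses to variables. Put the clock into block 1. The number of clauses with smallest index $i$ is bounded in terms of $b$, and so is the size of each block. Every edge joins blocks whose numbers differ by less than $b$. Listing the blocks in order gives the claimed size and bandwidth.

(1) Take a periodic trajectory, and give the clock and the layers their standard tracks from Lemmas 3.2 and 4.4. In round $j$, let each variable $x$ pick $\tau(x,x(j))$, and let each clause pick the option of its first true literal. Lemma 4.6(2) provides tight pairs for the selectors and their links to signals.

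It remains to check the hypothesis of Lemma 4.5(2) for the link between a clause and a variable $x$. Modulo 5, the jobs of the variable's center are at 0 or 3, and those of the clause's center are at 1 or 3. Hence distance 1 can only occur between two picked options, in the form
$$\tau(y,v)+1+(j+e)P=\tau(x,x(j'))+j'P+1 ,$$
where $y(j+e)\ne v$ is a true literal of the clause. As $0\le\tau<P$, this forces $j'=j+e$, $y=x$ and $v=x(j')$. Then the literal is false, a contradiction. So every part receives an optimal periodic schedule.

(2) and (3) Consider a schedule that is regular on $I$, and the rounds in $I_{N+1}$. By Lemma 4.6(1), every selector picks an option in each of them. Let $x(j)$ be the least $v$ such that $x$ picks $\tau(x,v)$ in round $j$.

Suppose that a clause picks, in round $j$, the option of the literal $x(j+e)\ne v$. By Lemma 4.5(1), $x$ does not pick $\tau(x,v)$ in round $j+e$. So the literal is true, and the values describe a trajectory.

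If $I$ is finite, we lose only $O(N)$ rounds at its ends, which proves (3). If $I=\mathbb Z$ and the schedule has period $T$, then $P$ divides $T$ because $r=P\mathbb Z$. The values repeat after $T/P$ rounds, which proves (2). ∎

Each of the following proofs uses one fixed Turing machine. We let $\beta$ be at least the three resulting bandwidth bounds.

*Proof of Theorem 4.1.* A nondeterministic algorithm can follow a walk in the state graph while storing only the current node, the time and the number of jobs. Since nondeterministic polynomial space equals PSPACE [7], the problem is in PSPACE.

Let $M$ decide a PSPACE-complete language in polynomial space. For an input $w$, choose $d=S$ polynomial in $|w|$ and so large that $M$ uses at most $S$ cells and fewer than $2^d$ moves. Lemmas 4.7 and 4.8 give a graph $G\in\mathcal G_\beta$ with $\rho(G)=\rho^*$ if $M$ accepts $w$, and $\rho(G)<\rho^*$ otherwise.

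Set $L=6Pm\,9^m$ and $n=\rho^*L$. As $\rho^*$ is a multiple of $1/(3P)$, both are integers with $O(m)$ bits. If $\rho(G)=\rho^*$, then $n_G(L)\ge n$ by Lemma 2.1. Otherwise $\rho^*-\rho(G)\ge1/(3P\cdot3^m)$, because $\rho(G)$ has denominator at most $3^m$. Lemma 2.1 then gives
$$n_G(L)\le n-2m3^m+m3^m<n .$$
Hence $M$ accepts $w$ if and only if $n$ jobs fit into makespan $L+2$. ∎

*Proof of Theorem 4.2.* Apply Lemmas 4.7 and 4.8 with $d=S$ to a machine that accepts immediately. The graph has $m=\Theta(d)$ machines and throughput $\rho^*$. By Lemmas 4.8(2) and 4.7(3), the period of every optimal periodic schedule is a multiple of $2^dP$. ∎

The horizon in the proof of Theorem 4.1 is exponential. For the unary encoding, we account for the losses of each part separately.

*Proof of Theorem 4.3.* The optimal makespan is at most $3n$, so the list of machines and starting times is a polynomial certificate.

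Let $M$ accept an NP-complete language in nondeterministic polynomial time. Apply Lemmas 4.7 and 4.8 with $S$ polynomial in $|w|$ and $d=O(\log S)$, both large enough for the computations of $M$ on $w$. Let $L$ be a multiple of $3P$, to be chosen below, and let $n=\rho^*L$. If $M$ accepts $w$, then $n_G(L)\ge n$ by Lemma 2.1.

Conversely, consider a schedule with $n$ jobs starting in $\{0,\dots,L-1\}$. It defines a walk of length $L$ in the state graph of each part $Q$. Call an arc *good* if it lies on an optimal cycle, and *bad* otherwise. There are only two kinds of parts, both of constant size. Hence the walk splits into cycles and a path, each with $O(1)$ arcs, and every non-optimal cycle falls short of the optimum by $\Omega(1)$ jobs. If the walk has $q$ bad arcs, then $Q$ therefore processes at most
$$\rho(Q)L+O(1)-\Omega(q)$$
jobs. Summing over all parts shows that there are $O(m)$ bad arcs in total. So for $L$ large compared to $m$, there is an interval $I$ of length $\Omega(L/m)$ on which all parts use good arcs only.

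A walk of good arcs extends to an optimal closed walk: return to its start by following, for each arc in reverse order, the rest of an optimal cycle through that arc. Hence the schedule is regular on $I$.

Choose $L$ as a sufficiently large constant multiple of $m(N+2^d)$. Then Lemma 4.8(3) yields a trajectory with $2^{d+1}$ steps, and $M$ accepts $w$ by Lemma 4.7(2). Both $L$ and $n$ are polynomial in $|w|$. ∎

## 5 Approximation on Graphs of Bounded Treewidth

In this section, we show that short blocks do suffice for approximate solutions. The optimal makespan is an integer of at most $3n$, so Theorem 4.3 excludes a fully polynomial time approximation scheme on $\mathcal G_\beta$ unless P = NP. An exponential dependence on $1/\varepsilon$ is enough.

**Theorem 5.1.** *On graphs of bounded treewidth, SMC-Unit has a $(1+\varepsilon)$-approximation with running time $2^{O(1/\varepsilon)}\cdot\mathrm{poly}(m,\log n)$. The output consists of one block, its number of repetitions, and a final block.*

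*Proof.* Let $L_0=\lceil2/\varepsilon\rceil$. For $L\le L_0$, each machine has at most $2^L$ possible tracks in $\{0,\dots,L-1\}$, and all other constraints concern single edges. Dynamic programming over a tree decomposition thus computes $n_G(L)$ and a corresponding schedule within the claimed time.

Write $n=q\,n_G(L_0)+n'$ with $1\le n'\le n_G(L_0)$, and let $L_1$ be minimal with $n_G(L_1)\ge n'$. We use $q$ copies of the schedule for $L_0$, followed by $n'$ jobs of the schedule for $L_1$. The makespan is at most $q(L_0+2)+L_1+2$.

The function $n_G$ is subadditive, so $n_G(qL_0+L_1-1)\le q\,n_G(L_0)+n_G(L_1-1)<n$. Hence the optimal makespan is at least $qL_0+L_1+2$, and the ratio is at most $1+2/L_0\le1+\varepsilon$. ∎

## 6 Conclusion

For unit jobs on bipartite conflict graphs, period 12 suffices and optimal schedules can be found in polynomial time [1]. With two more edges, the period can be exponential, and the problem with $n$ in binary is PSPACE-complete, even for bounded bandwidth.

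The case of exactly one additional edge remains open. One edge fixes slightly less than half of the steps of our clock, which is not enough to produce all phases. It would also be interesting to know whether exponential periods occur on planar graphs or on graphs of small treewidth, since our clock relies on large sets of copies of a machine.
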